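# Independent Component Analysis with a Linear Amount of Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In independent component analysis (ICA) one sees samples of $X=AS$ and has to find the invertible matrix $A\in\mathbb R^{n\times n}$. Known efficient algorithms need the sources $S_i$ to be independent up to a small total variation error, or to obey special moment identities. We give a polynomial-time algorithm that tolerates arbitrary dependence with total correlation up to $cn$, which is the largest possible order. It accurately recovers all but a small fraction of the columns of $A$. The sources need only be non-Gaussian and have bounded $(1+\gamma)$-moments, and $A$ may be arbitrarily ill-conditioned.

The same algorithm performs ICA on samples restricted to an arbitrary unknown set, even one of probability $\alpha=e^{-cn}$. This addresses a question of Anderson, Goyal, Nandi and Rademacher. For light-tailed sources such as uniform ones, the squared error summed over all columns is $O(\log(1/\alpha))$. This bound does not depend on the dimension and is optimal. The main new tool is a determinant maximization that clips every hidden source separately, before the sources have been found.

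## 1 Introduction

ICA asks for an unknown invertible matrix $A$, given samples of $X=AS$. The coordinates of $S$, called sources, are non-Gaussian and are supposed to be independent. Real sources seldom are. Comon's formulation [Com94] already allows for this, since it looks for a basis in which the *total correlation*
$$\mathrm{TC}(S)=\mathrm{KL}\big(P_S\,\big\|\,P_{S_1}\otimes\dots\otimes P_{S_n}\big)$$
is small. The natural scale of this quantity is $n$. If each source is weakly coupled to just one other source, then $\mathrm{TC}(S)$ is a small multiple of $n$. The law of $S$ is then at total variation distance $1-o(1)$ from the product of its marginals.

To our knowledge, no efficient algorithm has been shown to tolerate general dependence at this scale. The algorithms of [FJK96, GVX14] assume exact independence. The outlier-robust algorithms of [LRV16, KS17, JKV23] allow at most a small constant total variation error. By Pinsker's inequality, this covers a small constant total correlation for the whole vector.

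Dependence also arises when the model is exact but only part of the data is used. Anderson, Goyal, Nandi and Rademacher [AGNR15] solved ICA for independent sources with $1+\gamma$ moments; see also [AGNR17, AR20]. They considered the obvious remedy for heavy tails, which is to keep only the samples in a ball or some other set. They observed that this destroys the product structure, and they left open whether $A$ can still be recovered efficiently, even when it is unitary. Their Gaussian damping was designed to avoid this difficulty.

Restriction to a set of probability $\alpha$ moves a distribution by exactly $\log(1/\alpha)$ in relative entropy. So both problems lead to the same question: how far from a product measure, in relative entropy, can the sources be before efficient recovery fails? We show that the answer is $\Theta(n)$.

### 1.1 Our results

Fix $\gamma\in(0,1]$ and $M,\Delta>0$. Call a real random variable $Y$ *admissible* if
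$$\mathbb E|Y-\mathbb EY|\ge1,\qquad \mathbb E|Y|^{1+\gamma}\le M,$$
and $Y$ has Kolmogorov distance at least $\Delta$ from every nondegenerate Gaussian. After scaling, every nonconstant non-Gaussian variable with a finite $(1+\gamma)$-moment is admissible for some $M$ and $\Delta$. Throughout, $C$ and $c$ denote positive constants that depend only on $\gamma,M,\Delta$.

Let $\operatorname{dist}(u,w)$ be the sine of the angle between the lines spanned by $u$ and $w$, with value $1$ if one of the vectors is zero. For a matrix $B$ with columns $b_i$, put
$$\operatorname{err}(B,A)=\min_{\pi}\sum_{i=1}^n\operatorname{dist}(A^{-1}b_{\pi(i)},e_i)^2\in[0,n],$$
where $\pi$ ranges over permutations. For unitary $A$ this is the sum of the squared sines between estimated and true columns. For general $A$ there are scalars $c_i$ with $\sum_i|c_ib_{\pi(i)}-A_i|^2\le\|A\|^2\operatorname{err}(B,A)$.

All three theorems concern Algorithm 1 (Section 8). It takes an accuracy $\epsilon\in(0,1)$, uses $(2n/\epsilon)^C$ samples and arithmetic operations, and outputs a matrix $B$. It is told nothing about the dependence.

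**Theorem 1 (Dependent sources).** *Let $X=AS$, where $A$ is invertible and $S$ is any random vector with admissible coordinates. With probability at least $0.9$,*
$$\frac{\operatorname{err}(B,A)}{n}\le C\Big(\frac{\mathrm{TC}(S)}{n}\Big)^{\gamma/5}+\frac{\epsilon}{n}.$$

For example, if $\mathrm{TC}(S)\le cn$ and $\epsilon$ is small, then $99\%$ of the columns are recovered to within $0.01$.

A law $Q$ satisfies Talagrand's inequality $T_2(\tau)$ if $W_2(P,Q)^2\le\tau\,\mathrm{KL}(P\|Q)$ for all $P$. Examples are uniform laws on intervals, strongly log-concave laws, and all laws with a logarithmic Sobolev inequality [Tal96, OV00].

**Theorem 2 (Restriction to an unknown set).** *Let $S$ have independent admissible coordinates, let $A$ be invertible, and let $\Omega$ be a measurable set with $\alpha=\Pr[AS\in\Omega]>0$. Suppose the algorithm receives samples of $AS$ conditioned on $AS\in\Omega$. Each of the following holds with probability at least $0.9$.*

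*(a) If every $S_i$ satisfies $T_2(\tau)$, then $\operatorname{err}(B,A)\le C\tau\log(1/\alpha)+\epsilon$.*

*(b) If $\mathbb E[\,|S_i|^{1+\gamma}\mid AS\in\Omega\,]\le M$ for all $i$, then $\operatorname{err}(B,A)\le Cn\,(\log(1/\alpha)/n)^{\gamma/5}+\epsilon$.*

*The hypothesis of (b) holds automatically if $A$ is unitary and $\Omega$ is a ball centered at the origin. It also holds, for every $A$, if the $S_i$ have symmetric unimodal densities and $\Omega$ is convex and symmetric about the origin.*

By (a), the edge directions of a parallelepiped can be learned from uniform samples of an arbitrary subset of relative volume $\alpha$. At any fixed accuracy, only $O(\log(1/\alpha))$ directions are lost. Proposition 14 shows that this loss is unavoidable even for a known convex set. It also shows that the order $n$ in Theorem 1 cannot be increased. For unitary $A$, a ball, and identically distributed sources, Corollary 13 removes the moment assumption altogether.

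Both theorems follow from a statement about adversarial perturbations. Put $p=1+\gamma/9$. For a finite sequence $f$, let $\|f\|_r$ be its $L^r$ norm under the uniform probability measure, and let
$$\operatorname{cost}(f)=\min\big\{\|f\|_2^2,\ \|f\|_p+\|f\|_p^2\big\}.$$

**Theorem 3 (Perturbed samples).** *Let $Y^{(1)},Y^{(2)},\dots$ be i.i.d. copies of a vector with independent admissible coordinates, and let $A$ be invertible. Suppose the algorithm receives $A(Y^{(t)}+z^{(t)})$, where the $z^{(t)}$ are chosen by an adversary who sees $A$ and the whole sample. Let $z_i=(z_i^{(t)})_t$. With probability at least $0.98$,*
$$\operatorname{err}(B,A)\le C\sum_{i=1}^n\operatorname{cost}(z_i)+\epsilon.$$

In particular, every sample may be moved by a distance $c\sqrt n$.

These results have some limitations. The degree of the polynomial depends on $\gamma,M,\Delta$ through a compactness argument. In contrast, the bounds of [AGNR15] are polynomial in their moment and cumulant parameters. We do not claim that the exponent $\gamma/5$ is optimal, and we do not know whether Theorem 1 has an analogue without any moments.

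*Idea of the algorithm.* Cumulants of the data cannot be used directly. They may be infinite, and even when they are finite the perturbation can dominate them. For instance, let $z$ be uniform on the points $\pm\sqrt{cn}\,u_j$, for an orthonormal basis $(u_j)$. This adds to the fourth cumulant tensor $n$ false components of weight $c^2n$, while the true components have weight $O(1)$. Discarding samples does not help, because all of them are affected.

Our first phase therefore replaces each sample by a light-tailed surrogate and makes the mixing matrix unitary. The second phase finds the remaining rotation.

*Blind clipping.* Among all surrogate data sets $y$ with certifiably bounded second and $q$th moments, we maximize $\det\hat{\mathbb E}[xy^T]$, where $\hat{\mathbb E}$ is the sample average. The matrix $\hat{\mathbb E}[xy^T]$ describes an ellipsoid inside a multiple of the $L_p$ centroid body of the data. The step is thus related to the centroid body orthogonalization of [AGNR15], but here the object of interest is the optimizer $y$. We show that it is close to a rotation of $(\phi_1(Y_1),\dots,\phi_n(Y_n))$, where each $\phi_i$ is an increasing function that flattens the tails. We also show that the variables $\phi_i(Y_i)$ remain non-Gaussian.

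*Finding all directions together.* The perturbation can still create false non-Gaussian directions, so we do not search for one direction at a time. We maximize Comon's contrast [Com94], the sum of squared cumulants, over a semidefinite relaxation of the set of orthonormal bases. Summing over a basis charges for the energy of the perturbation only once. A local expansion then gives an error that is linear in this energy.

*Previous work related to our techniques.* Maximizing a determinant over a ball of operators is the device behind John's ellipsoid and Lewis's lemma [Lew79]. Certifiable moment bounds come from [BBH+12] and were applied to ICA in [KS17]. Spectral constraints on pseudo-distributions, with rounding by Gaussian contraction, are due to Ma, Shi and Steurer [MSS16]. Our rounding also uses the refinement step of Schramm and Steurer [SS17].

Dictionary learning algorithms [BKS15, MSS16, SS17] allow dependent coefficients, but they need a form of sparsity and the vanishing of non-square moments. Identifiability under moment restrictions is studied in [MZ24]. Algorithms for truncated data [DGTZ18, KTZ19, LMZ24] obtain consistent estimates for parametric families and known or structured sets, at a cost that grows with $1/\alpha$. Adversarial displacement of all samples is treated in [NGS24, PP24] for mean estimation, PCA and distribution learning.

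*Organization.* Section 3 constructs the clipped sources, and Section 4 computes them up to a rotation. Sections 5 and 6 find the rotation. These sections assume symmetric sources, and Section 7 reduces the general case to that one. Section 8 proves the theorems and the lower bound.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. As in [AGNR15], a real matrix $U$ is called unitary if $U^TU=I$.

A *data set* is a function $y:[N]\to\mathbb R^n$, viewed as a random vector under the uniform measure on $[N]$. Its coordinates are $y_i$. The corresponding expectation and norms are $\hat{\mathbb E}$ and $\|\cdot\|_r$, while population norms are written $\|\cdot\|_{L^r}$. We use real arithmetic and treat eigenvector computations as exact.

### 2.1 Sums of squares

An even integer $q$ is fixed in Lemma 4. For polynomials in $v\in\mathbb R^n$, write $f\preceq g$ if $g-f$ is a sum of squares plus a multiple of $|v|^2-1$, both of degree at most $2q$. Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. So is $\frac1s\sum_{j=1}^s\beta_j^{2s}-\prod_{j=1}^s\beta_j^2$, by a theorem of Hurwitz.

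If a form $f$ of degree $2r\le2q$ is given by a symmetric tensor with entries at most $\zeta$ in absolute value, then
$$n^r\zeta|v|^{2r}\pm f\ \text{ is a sum of squares.}\tag{1}$$
This follows by flattening the tensor to an $n^r\times n^r$ matrix.

A *pseudo-basis* is a linear functional $\mu$ on polynomials of degree at most $2q$ such that
$$\mu(f)\ge0\ \text{ whenever } f\succeq0,\qquad \mu(vv^T)=I.$$
Thus $\mu(1)=n$, and $\mu$ obeys the Cauchy–Schwarz inequality. Each orthonormal basis $(u_j)$ gives the pseudo-basis $f\mapsto\sum_jf(u_j)$. Maximizing $\mu(f)$ over pseudo-bases is a semidefinite program of size $n^{O(q)}$.

### 2.2 Results from probability

* **Averages** [vBE65]. Let $1<r\le2$ and $\mathbb E|Z|^r\le L$. The average of $N$ independent copies of $Z$ is within $\zeta$ of $\mathbb EZ$, except with probability at most $8L/(\zeta^rN^{r-1})$.
* **Couplings** [Mar86, Tal96]. Let $Q$ be a product measure on $\mathbb R^n$ and let $\mathrm{KL}(P\|Q)\le L$. There is a coupling of $S\sim P$ and $Y\sim Q$ with $\sum_i\Pr[S_i\ne Y_i]\le\sqrt{nL/2}$. If each factor of $Q$ satisfies $T_2(\tau)$, there is a coupling with $\mathbb E|S-Y|^2\le\tau L$.
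* **Gaussian series** [Tro15]. For symmetric $n\times n$ matrices $H_j$ and independent standard Gaussians $g_j$, we have $\mathbb E\|\sum g_jH_j\|\le(2\|\sum H_j^2\|\log 2n)^{1/2}$.

## 3 Clipping the sources

In Sections 3–6 we fix a family $\mathcal S$ of symmetric laws with two properties. First, $\mathbb E|Y|\ge1$ and $\mathbb E|Y|^{1+\gamma}\le4M$ for every law in $\mathcal S$. Second, no sequence in $\mathcal S$ converges weakly to a Gaussian or a point mass. The family we use is defined in Section 7 and depends only on $\gamma,M,\Delta$.

**Lemma 4.** *There are an integer $k\ge4$, an even integer $q\ge\max(10k,10/\gamma)$, and constants $K\ge\sqrt{q!}$ and $c>0$ with the following property. Every $Y$ with law in $\mathcal S$ can be written as*
$$Y=aY^\flat+b\,(Y^\flat)^{q-1},\qquad a\ge\tfrac12,\quad b\ge0,$$
*where $Y^\flat$ is symmetric, $\mathbb E(Y^\flat)^2=1$, and $\mathbb E(Y^\flat)^q\le K^q$, with equality if $b>0$. Moreover, $\sum_{r=3}^k\operatorname{cum}_r(Y^\flat)^2\ge c$.*

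*Proof.* Choose $T\ge1$ with $4MT^{-\gamma/2}\le1/16$. Given $k$, take the least permitted $q$ and put $K=\max(\sqrt{q!},4T)$. The conjugate exponent $q'$ is at most $1+\gamma/9$.

Let $Y^\flat$ maximize $\mathbb E[Yg]$ over the weakly compact set $\{g\in L^q:\mathbb Eg^2\le1,\ \mathbb Eg^q\le K^q\}$, and let $\nu$ be the maximum. The point $g=0$ is strictly feasible, so there are Lagrange multipliers $a,b\ge0$ with $Y=aY^\flat+b(Y^\flat)^{q-1}$. A multiplier vanishes unless its constraint is tight, so $\nu=a+bK^q$. Splitting $Y$ at level $T$ gives
$$\nu\le T+K\,\|Y\mathbf 1_{|Y|>T}\|_{L^{q'}}\le T+K/4\le K/2 .\tag{2}$$
Therefore $1\le\mathbb E|Y|\le a+bK^{q-1}\le a+\frac12$. It follows that $a\ge\frac12$ and $\mathbb E(Y^\flat)^2=1$. Also $Y^\flat$ is an odd increasing function of $Y$, and hence symmetric.

Suppose the cumulant bound fails for every $k$. Then for each $k$ there is a $Y_k$ with law in $\mathcal S$ such that the corresponding $g_k=Y_k^\flat$ has $|\operatorname{cum}_r(g_k)|\le1/k$ for $3\le r\le k$. By the method of moments, $g_k$ converges in law to $N(0,1)$.

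Write $Y_k=a_kg_k+b_kg_k^{q_k-1}$. The two terms have the same sign and $\mathbb E|Y_k|$ is bounded. So $a_k$ is bounded, and we may assume $a_k\to a$. For each fixed $R>0$,
$$b_k(2R)^{q_k-1}\Pr[|g_k|\ge2R]\le\mathbb E|Y_k|.$$
The probability has a positive limit and $q_k\to\infty$, so $b_kR^{q_k-1}\to0$. Hence $b_kg_k^{q_k-1}\to0$ in probability. Then $Y_k$ converges in law to $N(0,a^2)$, a contradiction. ∎

We fix $k,q,K$ from now on. Call a data set $y$ *tame* if $\|\hat{\mathbb E}yy^T\|\le1$ and
$$K^q|v|^q-\hat{\mathbb E}\langle v,y\rangle^q\ \text{ is a sum of squares.}$$
Let $\mathcal G=\{g\in\mathbb R^N:\|g\|_2\le1,\ \|g\|_q\le K\}$. If $y$ is tame and $|u|\le1$, then $\langle u,y\rangle\in\mathcal G$.

**Lemma 5.** *The tame data sets form a convex body, over which linear functions can be maximized to any accuracy in polynomial time. If $y$ is tame and $\|V\|\le1$, then $Vy$ is tame.*

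*Proof.* For $\omega\in[0,1]$, the binary form $\omega s^q+(1-\omega)t^q-(\omega s+(1-\omega)t)^q$ is nonnegative, and hence a sum of squares. This gives convexity. The last claim holds because $|v|^q-|V^Tv|^q$ is a sum of squares.

As a set of $n\times N$ matrices, the body is closed, contains every $y$ with $\max_t|y(t)|\le1$, and lies in the Frobenius ball of radius $\sqrt{nN}$. Its Minkowski functional is computed by a semidefinite program of size $n^{O(q)}$. So the reduction from optimization to membership [GLS88, §4.3] applies. ∎

The next lemma shows that the clipped sources are essentially tame. It also shows that each of them is essentially the only element of $\mathcal G$ with maximal correlation with its source.

**Lemma 6.** *Let $Y$ have independent coordinates with laws in $\mathcal S$, and let $Y^\flat=(Y_1^\flat,\dots,Y_n^\flat)$. Let $\xi\in(0,\frac12]$, and draw $N\ge(n/\xi)^C$ samples of $Y$. With probability at least $1-\xi$ there is a tame data set $\bar y$ such that:*

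*(a) each mixed moment of $\bar y$ of degree at most $2k$ is within $\xi$ of the corresponding population moment of $Y^\flat$;*

*(b) for all $i$ and all $g\in\mathcal G$,*
$$\hat{\mathbb E}[Y_i(g-\bar y_i)]\le\xi-\tfrac18\|g-\bar y_i\|_2^2\qquad\text{and}\qquad\hat{\mathbb E}[Y_ig]\le K.$$

*Proof.* Let $\zeta=c_1(\xi/n)^2$ for a small constant $c_1$. Let $\tilde Y_i$ be the point of $[-1/\zeta,1/\zeta]$ nearest to $Y_i^\flat$. Put $\bar Y=(1-\zeta)\tilde Y$, and let $\bar y$ consist of the values of $\bar Y$ on the sample.

*Tameness.* By symmetry, only monomials $v^{2\beta}$ with $|\beta|=q/2$ occur in $\mathbb E\langle v,\tilde Y\rangle^q$. Hölder's inequality gives $\mathbb E\tilde Y_i^{2j}\le K^{q(2j-2)/(q-2)}$ for $1\le j\le q/2$. If $\beta$ has $\ell\ge2$ nonzero entries, the coefficient of $v^{2\beta}$ is therefore at most
$$q!\,K^{q(q-2\ell)/(q-2)}\le q!\,K^{q-2}\le K^q.$$
For $\ell=1$ it is also at most $K^q$. Each $v^{2\beta}$ has coefficient at least $1$ in $|v|^q$, so $K^q|v|^q-\mathbb E\langle v,\tilde Y\rangle^q$ is a sum of squares. Also $\|\mathbb E\tilde Y\tilde Y^T\|\le1$.

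Since $\tilde Y$ is bounded, with probability $1-\xi/3$ all its empirical moments of degree at most $q$ are within $\zeta n^{-q}$ of their expectations. By (1), the factor $1-\zeta$ then makes $\bar y$ tame.

*Part (a).* We have $\|Y_i^\flat-\bar Y_i\|_{L^{q/2}}\le2K^2\zeta$. Since $2k\le q/2$, the population moments of $\bar Y$ and $Y^\flat$ of degree at most $2k$ differ by at most $C\zeta$. With the previous paragraph, this gives (a).

*Part (b).* Since $1+1/\gamma\le q/2$, both $\mathbb E|Y_i(Y_i^\flat-\bar Y_i)|$ and $\mathbb E(Y_i^\flat-\bar Y_i)^2$ are at most $C\zeta$. By Markov's inequality, with probability $1-\xi/3$ their empirical versions are at most $\sqrt\zeta$ for all $i$.

Fix $i$ and put $\Phi(t)=at^2/2+bt^q/q$, so that $Y_i=\Phi'(Y_i^\flat)$. Since $\Phi''\ge\frac12$, for every real $g$,
$$Y_i(g-Y_i^\flat)\le\Phi(g)-\Phi(Y_i^\flat)-\tfrac14(g-Y_i^\flat)^2.$$
For $g\in\mathcal G$ we have $\hat{\mathbb E}\Phi(g)\le a/2+bK^q/q=\mathbb E\Phi(Y_i^\flat)$.

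Now $0\le\Phi(Y_i^\flat)\le Y_iY_i^\flat$, and the latter variable has bounded $L^r$ norm for $\frac1r=\frac1{1+\gamma}+\frac1q<1$. So with probability $1-\xi/3$, the empirical means of both variables are within $\sqrt\zeta$ of their expectations, for all $i$. In that case
$$\hat{\mathbb E}[Y_i(g-Y_i^\flat)]\le\sqrt\zeta-\tfrac14\|g-Y_i^\flat\|_2^2\qquad(g\in\mathcal G).$$
With (2), this gives $\hat{\mathbb E}[Y_ig]\le K$. Replacing $Y_i^\flat$ by $\bar y_i$, and using $\|g-Y_i^\flat\|_2^2\ge\frac12\|g-\bar y_i\|_2^2-\sqrt\zeta$, gives the other inequality. ∎

## 4 Orthogonalization via determinant maximization

**Subroutine 1.** *Input:* a data set $x$ and $\xi\in(0,\frac12]$.

1. Let $r$ be the dimension of the span of the data. If $r=0$, return $0$. Otherwise write $x=Jw$, where $w$ is $\mathbb R^r$-valued and $\hat{\mathbb E}ww^T=I$. Regard $\mathbb R^r$ as a coordinate subspace of $\mathbb R^n$. For $\mathbb R^r$-valued $y$, put $\Gamma(y)=\hat{\mathbb E}[wy^T]$.
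2. Set $y=w/\sqrt N$.
3. Find a tame $\mathbb R^r$-valued $y'$ that maximizes $t=\operatorname{tr}\big(\Gamma(y)^{-1}\Gamma(y')\big)$ to within $\xi/2$.
4. If $t\le r+\xi/2$, return $\hat y=y$. Otherwise replace $y$ by $(1-\omega)y+\omega y'$, where $\omega=(t-r)/(8t^2)$, and go to Step 3.

**Lemma 7.** *Subroutine 1 runs in polynomial time and returns a tame $\hat y$. For every tame $y'$ there is a matrix $R$ with*
$$\hat{\mathbb E}[xy'^T]=\hat{\mathbb E}[x\hat y^T]\,R,\qquad\|R\|_*\le n+\xi.$$

*Proof.* The starting point is tame because $|w|^2\le N$ pointwise. The later points are tame by convexity.

Consider a round that does not stop, and let $R=\Gamma(y)^{-1}\Gamma(y')$. Rotations of $y'$ are tame, so $\|R\|_*\le t+\xi/2$, and therefore $\|R-I\|_F\le2t$. We use the inequality $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$, valid for $\|E\|\le\frac12$. It shows that $\log\det\Gamma(y)$ increases by at least
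$$\omega(t-r)-4\omega^2t^2=\frac{(t-r)^2}{16t^2}\ge\frac{\xi^2}{144n^2}.$$
The quantity $\log\det\Gamma(y)$ starts at $-\frac r2\log N$ and is never positive, since $\|\Gamma(y)\|\le1$. This bounds the number of rounds.

Given any tame $y'$, put $R=\Gamma(\hat y)^{-1}\hat{\mathbb E}[wy'^T]$. For each $r\times n$ matrix $V$ with $\|V\|\le1$, the stopping rule gives
$$\operatorname{tr}(RV^T)=\operatorname{tr}\big(\Gamma(\hat y)^{-1}\Gamma(Vy')\big)\le r+\xi.$$
So $\|R\|_*\le r+\xi$. Padding $R$ with zero rows finishes the proof. ∎

**Lemma 8 (Correctness of Subroutine 1).** *Suppose the conclusion of Lemma 6 holds, and let $x=A(Y+z)$ for an invertible $A$ and any data set $z$. Put $\lambda_i=\operatorname{cost}(z_i)+\xi$ and $\Lambda=\sum_i\lambda_i$. There are a unitary $O$ and a diagonal $D$ with entries in $[\frac1{32},4K]$ such that $y=O\hat y$ satisfies*
$$\hat{\mathbb E}|y-\bar y|^2\le C\Lambda,\qquad\big\|A^{-1}\hat{\mathbb E}[xy^T]-D\big\|_F^2\le C\Lambda.$$

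*Proof.* Let $s=Y+z$. The conjugate exponent of $p$ is at most $q$. So for $g\in\mathcal G$,
$$\hat{\mathbb E}[z_i(g-\bar y_i)]\le\min\Big\{4\|z_i\|_2^2+\tfrac1{16}\|g-\bar y_i\|_2^2,\ \ 2K\|z_i\|_p\Big\},$$
and $\hat{\mathbb E}[z_ig]\le\min\{\|z_i\|_2,K\|z_i\|_p\}$. Put $\rho_i=\hat{\mathbb E}[s_i\bar y_i]+2K\lambda_i$. By Lemma 6(b), for all $g\in\mathcal G$,
$$\hat{\mathbb E}[s_ig]\le\rho_i-\tfrac1{16}\|g-\bar y_i\|_2^2,\qquad\hat{\mathbb E}[s_ig]\le K(1+\sqrt{\lambda_i}).\tag{3}$$
Taking $g=0$ shows that $\rho_i\ge\frac1{32}$. Taking $g=\bar y_i$ shows that $\rho_i\le4K$ when $\lambda_i\le1$.

For tame $y'$, let $W(y')=\operatorname{diag}(\rho)^{-1}\hat{\mathbb E}[sy'^T]$. By (3), each row of $W(y')$ has length at most $1$, so $\|W(y')\|_F^2\le n$. By the definition of $\rho_i$,
$$\|W(\bar y)\|_*\ge\operatorname{tr}W(\bar y)\ge n-64K\Lambda.$$
Lemma 7 gives $W(\bar y)=W(\hat y)R$ with $\|R\|_*\le n+\xi$.

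For $\sigma\ge0$ we have $3\sigma-\sigma^2\le2\sqrt\sigma$, because $t(t-1)^2(t+2)\ge0$ at $t=\sqrt\sigma$. Singular values satisfy $\sum_j\sigma_j(PQ)^{1/2}\le\sum_j(\sigma_j(P)\sigma_j(Q))^{1/2}$ [HJ91, Theorem 3.3.14]. Combining these facts with the AM–GM inequality,
$$3\|W(\bar y)\|_*-\|W(\bar y)\|_F^2\le2\sum_j\sigma_j(W(\bar y))^{1/2}\le\|W(\hat y)\|_*+\|R\|_*.$$
Hence $\|W(\hat y)\|_*\ge n-C\Lambda$. Choose a unitary $O$ such that $y=O\hat y$ has $\operatorname{tr}W(y)=\|W(\hat y)\|_*$. The bound on $\|W(y)\|_F$, and (3) with $g=y_i$, now give
$$\|W(y)-I\|_F^2\le2\big(n-\operatorname{tr}W(y)\big)\le C\Lambda,\qquad\sum_i\frac{\|y_i-\bar y_i\|_2^2}{16\rho_i}\le n-\operatorname{tr}W(y)\le C\Lambda.$$

For indices with $\lambda_i\le1$, put $D_{ii}=\rho_i$. The last display bounds their contribution to both claims. For the other indices, put $D_{ii}=1$. Each of them contributes at most $4\le4\lambda_i$ to the first claim. By the second inequality in (3), it contributes at most $C\lambda_i$ to the second. ∎

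## 5 Determining the rotation

For a data set $y$, define the contrast
$$F_y(v)=\sum_{r=3}^k\operatorname{cum}_r(\langle v,y\rangle)^2,$$
where the cumulants are taken under $\hat{\mathbb E}$. We measure the distance of a pseudo-basis $\mu$ from the standard basis by
$$\delta=\sum_i\delta_i,\qquad\delta_i=1-\mu(v_i^4)=\mu\big(v_i^2(1-v_i^2)\big)\in[0,1].$$
The next lemma is the reason that the error is linear in the cost. The essential point is that its bound contains $\delta$ rather than $n$.

**Lemma 9.** *Let $y$ and $\bar y$ be tame, and let $\bar y$ satisfy Lemma 6(a) with $\xi\le1/n$. Put $\eta=\hat{\mathbb E}|y-\bar y|^2$ and $H=F_y-F_{\bar y}$. For every pseudo-basis $\mu$,*
$$\Big|\mu(H)-\sum_iH(e_i)\Big|\le C\sqrt{\delta\eta}.$$

*Proof.* It suffices to treat a single order $r$, so let $H$ denote that summand. Put $m=2r$ and $d=y-\bar y$.

A product of moments is an expectation over independent copies. Hence there is a form $P$ of degree $m$ in $m$ variables, of degree at most $r$ in each, such that
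$$\operatorname{cum}_r(f)^2=\hat{\mathbb E}P(f^{(1)},\dots,f^{(m)})$$
for independent copies $f^{(l)}$ of any $f$. Let $\mathbf y,\bar{\mathbf y}$ be the $m\times n$ matrices whose $l$th rows are the $l$th independent copy of the pair $(y,\bar y)$. Then $H(v)=\hat{\mathbb E}[P(\mathbf yv)-P(\bar{\mathbf y}v)]$.

*Step 1: the gradients.* We claim that
$$\sum_i|\nabla H(e_i)|^2\le C\eta.\tag{4}$$
We have
$$\nabla H(e_i)=\sum_l\hat{\mathbb E}\big[(\partial_lP(\mathbf ye_i)-\partial_lP(\bar{\mathbf y}e_i))\,y^{(l)}\big]+\sum_l\hat{\mathbb E}\big[\partial_lP(\bar{\mathbf y}e_i)\,d^{(l)}\big].$$
In the first sum, expand each difference into terms that contain a copy of $d_i$ as a factor. Pairing with a unit vector and using Hölder's inequality shows that this sum has length at most $C\|d_i\|_2$.

In the second sum, average over all copies other than the $l$th. The sum becomes $\hat{\mathbb E}[\psi_i(\bar y_i)\,d]$, where $\psi_i$ is a polynomial of degree less than $k$ with coefficients bounded by $C$. The mean $\hat{\mathbb E}\psi_i(\bar y_i)$ is the derivative of $\operatorname{cum}_r(\bar y_i+t)^2$ at $t=0$, and so it vanishes. Lemma 6(a) then gives $|\hat{\mathbb E}\,\psi_i(\bar y_i)\psi_j(\bar y_j)|\le C\xi$ for $i\ne j$. So the Gram matrix of the functions $\psi_i(\bar y_i)$ has norm at most $C$. Consequently
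$$\sum_j\sum_i\big(\hat{\mathbb E}[\psi_i(\bar y_i)d_j]\big)^2\le C\sum_j\|d_j\|_2^2=C\eta,$$
which proves (4).

*Step 2: expansion around the basis vectors.* For a family $f=(f_i)_{i\le n}$ of polynomials in $v$ with random coefficients, put
$$[f]=\sum_i\mu(v_i^2\,\hat{\mathbb E}f_i).$$
This functional obeys Cauchy–Schwarz. If $f_i$ does not depend on $i$, then $[f]=\mu(\hat{\mathbb E}f)$. If the $f_i$ are numbers, then $[f]=\sum_if_i$. With $h_i=v-v_ie_i$, we have $[\,|h_i|^2]=\delta$.

Let $\mathbf a=v_i\mathbf ye_i$ and $\mathbf b=\mathbf yh_i$, and define $\bar{\mathbf a},\bar{\mathbf b}$ likewise from $\bar{\mathbf y}$. Let $P_2(\mathbf a,\mathbf b)$ be the part of $P(\mathbf a+\mathbf b)$ of degree at least two in $\mathbf b$. For every $i$,
$$H(v)-H(e_i)=(v_i^m-1)H(e_i)+v_i^{m-1}\langle\nabla H(e_i),h_i\rangle+\hat{\mathbb E}\big[P_2(\mathbf a,\mathbf b)-P_2(\bar{\mathbf a},\bar{\mathbf b})\big].$$
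Applying $[\cdot]$ to the left side gives $\mu(H)-\sum_iH(e_i)$. We bound the three terms on the right.

We have $0\preceq1-v_i^m\preceq r(1-v_i^2)$, and Euler's identity gives $|H(e_i)|\le|\nabla H(e_i)|$. So the first term contributes at most $r\sum_i\delta_i|\nabla H(e_i)|\le C\sqrt{\delta\eta}$, by (4). By Cauchy–Schwarz and (4), the second term contributes at most
$$\Big(\sum_i|\nabla H(e_i)|^2\Big)^{1/2}[\,|h_i|^2]^{1/2}\le C\sqrt{\delta\eta}.$$

*Step 3: the remainder.* Change one factor at a time. This writes $P_2(\mathbf a,\mathbf b)-P_2(\bar{\mathbf a},\bar{\mathbf b})$ as a bounded linear combination of products $EQ$. Here $E$ is a coordinate of $\mathbf a-\bar{\mathbf a}$ or of $\mathbf b-\bar{\mathbf b}$. The factor $Q$ is a monomial of degree $m-1$ that contains at least one coordinate of $\mathbf b$ or $\bar{\mathbf b}$. By Cauchy–Schwarz, it suffices to show that $[E^2]\le4\eta$ and $[Q^2]\le C\delta$.

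The factor $E$ is a copy of $v_id_i$ or of $\langle v,d\rangle-v_id_i$. We have $[v_i^2d_i^2]\le\eta$, and $[\langle v,d\rangle^2]=\eta$ because $\mu(vv^T)=I$. So $[E^2]\le4\eta$.

Write $Q=v_i^t\,w\,\beta_1\cdots\beta_s$, with $s\ge1$ and $t+s=m-1$. Here $w$ is a product of $t$ entries of $\mathbf ye_i$ and $\bar{\mathbf y}e_i$. Each $\beta_j$ has the form $\beta=\langle h_i,u\rangle$, where $u$ is a row of $\mathbf y$ or $\bar{\mathbf y}$. By Hurwitz's theorem, $Q^2\preceq\frac1s\sum_jw^2\beta_j^{2s}$. Since $2\le4s-2\le q$, for all real $\beta$,
$$w^2\beta^{2s}\le w^4\beta^2+\beta^{4s-2}\le(w^4+1)\beta^2+\beta^q.$$
The number $w$ does not depend on $v$, so this is a univariate inequality in $\beta$ and holds with $\preceq$.

Since $4t+2\le q$, Hölder's inequality gives $\|\hat{\mathbb E}(w^4+1)uu^T\|\le C$. Hence $\hat{\mathbb E}(w^4+1)\beta^2\preceq C|h_i|^2$. By tameness, $\hat{\mathbb E}\beta^q\preceq K^q|h_i|^q\preceq K^q|h_i|^2$. All these certificates have degree at most $q$, so they may be multiplied by $v_i^2$. We conclude that $[Q^2]\le C[\,|h_i|^2]=C\delta$. ∎

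**Lemma 10.** *In the setting of Lemma 9, suppose that $\mu$ maximizes $\mu(F_y)$ over pseudo-bases to within $\xi$. Then $\delta\le C(\eta+n^{k+1}\xi)$.*

*Proof.* Let $\kappa_{ri}=\operatorname{cum}_r(Y_i^\flat)$ and $\kappa_i=\sum_{r=3}^k\kappa_{ri}^2\ge c$. The population contrast of $Y^\flat$ is $F_*(v)=\sum_r(\sum_i\kappa_{ri}v_i^r)^2$. Lagrange's identity and $v_i^{2r-2}\preceq v_i^4$ give the first step in
$$F_*\preceq\Big(\sum_i\kappa_iv_i^2\Big)\Big(\sum_iv_i^4\Big)\preceq\sum_i\kappa_iv_i^2-c\Big(1-\sum_iv_i^4\Big).$$
The second step holds because, on the sphere, the difference equals $\big(\sum_i(\kappa_i-c)v_i^2\big)\big(\sum_{i\ne j}v_i^2v_j^2\big)$. Thus $\mu(F_*)\le\sum_iF_*(e_i)-c\delta$.

By Lemma 6(a) and (1), we have $\pm(F_{\bar y}-F_*)\preceq Cn^k\xi$. The standard basis is feasible, so Lemma 9 yields
$$-\xi\le\mu(F_y)-\sum_iF_y(e_i)\le-c\delta+C\sqrt{\delta\eta}+Cn^{k+1}\xi.$$
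Solving for $\delta$ gives the claim. ∎

## 6 Rounding a pseudo-basis

We now pass from a pseudo-basis to a true basis, losing only a constant factor in the total squared error. For a matrix $G$ and a unit vector $u$, put
$$Z(G)=\mu\big((v^TGv)\,vv^T\big),\qquad f(u)=\mu(\langle u,v\rangle^4).$$
Let $\Psi(u)$ be a top unit eigenvector of $Z(uu^T)$. Set $\theta=10^{-4}$ and $\ell=\lceil\log_2(1/\xi)\rceil$.

**Subroutine 2.** *Input:* a pseudo-basis $\mu$ and $\xi\in(0,\frac12]$.

1. Repeat the following $(n/\xi)^{C_0}$ times, for a large absolute constant $C_0$. Draw $G$ with independent standard Gaussian entries, and let $u$ be a top unit eigenvector of $Z(G)$. If $f(u)\ge1-\theta^2$, add $u'=\Psi^\ell(u)$ to a list.
2. Scan the list. Accept $u'$ if its projection onto the span of the vectors already accepted has length at most $\theta$.
3. Form the $n\times n$ matrix whose rows are the accepted vectors, padded with zero rows. Return a unitary matrix $U$ nearest to it in Frobenius norm.

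**Lemma 11 (Correctness of Subroutine 2).** *Let $O$ be unitary with rows $o_i$, and let $\delta=\sum_i(1-f(o_i))$. With probability at least $1-\xi$, there is a signed permutation matrix $\Pi$ with $\|U-\Pi O\|_F^2\le C(\delta+n\xi^2)$.*

*Proof.* By rotation invariance we may take $O=I$, so that $1-f(e_i)=\delta_i$.

*Step 1: two bounds on $Z$.* We have $\langle G,Z(G)\rangle=\mu((v^TGv)^2)\le\mu(|Gv|^2)=\|G\|_F^2$. So $Z$ is a positive semidefinite operator of norm at most $1$, and its trace is $n$. It follows that $|f(u)-f(w)|\le3\operatorname{dist}(u,w)$. It also follows that the tensor $Z=\mu(v^{\otimes4})$ has $\|Z\|_F^2\le n$, whence
$$\Big\|Z-\sum_ie_i^{\otimes4}\Big\|_F^2\le2\delta.\tag{5}$$
For a unit vector $w$, let $T_w=\mu(\langle w,v\rangle v^{\otimes3})$. By Cauchy–Schwarz,
$$\|T_w\|_F^2=\mu\big(\langle w,v\rangle T_w(v,v,v)\big)\le\mu\big(\|T_w(v,\cdot,\cdot)\|_F^2\big)^{1/2}=\|T_w\|_F.$$
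Therefore
$$\|T_w\|_F\le1,\qquad\|T_w-w^{\otimes3}\|_F^2\le2(1-f(w)).\tag{6}$$

*Step 2: refinement.* If a symmetric matrix is within $\beta$ of $ww^T$ in operator norm, then its top eigenvector is within distance $2\beta$ of $w$. Write a unit vector as $u=tw+h$ with $h\perp w$. Then
$$Z(uu^T)=T_w(t^2w+2th,\cdot,\cdot)+Z(hh^T).$$
Since $|t^2w+2th|^2\le\frac43$, (6) gives $\|Z(uu^T)-ww^T\|\le2\sqrt{1-f(w)}+2|h|^2$. Hence
$$\operatorname{dist}(\Psi(u),w)\le4\sqrt{1-f(w)}+4\operatorname{dist}(u,w)^2.$$
If $f(w)\ge1-\theta^2$ and $\operatorname{dist}(u,w)\le\frac18$, induction gives
$$\operatorname{dist}(\Psi^\ell(u),w)\le8\sqrt{1-f(w)}+\xi\operatorname{dist}(u,w).\tag{7}$$

*Step 3: good directions appear in the list.* Call $i$ good if $\delta_i\le\theta^6$. At most $\delta/\theta^6$ indices are not good. Fix a good $i$. By (6), $Z(e_ie_i^T)$ is within $2\theta^3$ of $e_ie_i^T$.

The matrix $Z(G)-G_{ii}Z(e_ie_i^T)$ is a Gaussian series independent of $G_{ii}$. Its variance parameter is at most $1$, because $\sum_{a,b}|Z(e_ae_b^T)w|^2=\|T_w\|_F^2\le1$ for unit $w$. So its norm is at most $2\sqrt{2\log2n}$ with probability at least $\frac12$. Independently, $G_{ii}$ exceeds $\theta^{-3}$ times this bound with probability $(2n)^{-O(1)}$.

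When both events occur, $\operatorname{dist}(u,e_i)\le6\theta^3$. Then $u$ passes the test, and (7) gives $\operatorname{dist}(u',e_i)\le\theta/2$. With probability at least $1-\xi$, the list contains such a $u'$ for every good $i$.

*Step 4: most accepted vectors are accurate.* Let $u_1',\dots,u_m'$ be the accepted vectors, obtained from $u_1,\dots,u_m$. Let $w_1,\dots,w_m$ be the Gram–Schmidt orthonormalization of $u_1',\dots,u_m'$. The acceptance rule gives $\operatorname{dist}(w_j,u_j')\le\theta$, and (7) with $w=u_j$ gives $\operatorname{dist}(u_j',u_j)\le8\theta$. So $f(w_j)\ge1-28\theta$.

The tensors $w_j^{\otimes4}$ are orthonormal. By (5) and Bessel's inequality, all but $2\delta/\theta^2$ indices $j$ satisfy $\sum_i\langle w_j,e_i\rangle^4\ge1-29\theta$. For such a $j$ there is an index $i(j)$ with $\langle w_j,e_{i(j)}\rangle^2\ge1-29\theta$. These indices are distinct, and $\operatorname{dist}(u_j,e_{i(j)})\le\sqrt{29\theta}+9\theta\le\frac18$.

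Let $\mathcal J$ be the set of these $j$ for which $i(j)$ is good. Then $m-|\mathcal J|\le C\delta$, and by (7),
$$\sum_{j\in\mathcal J}\operatorname{dist}(u_j',e_{i(j)})^2\le128\delta+2n\xi^2.\tag{8}$$

*Step 5: few directions are missed.* Let $P$ be the orthogonal projection onto the span of the accepted vectors. By (8),
$$\sum_{i\notin i(\mathcal J)}|Pe_i|^2=m-\sum_{j\in\mathcal J}|Pe_{i(j)}|^2\le C(\delta+n\xi^2).$$
Every $u'$ in the list has $|Pu'|\ge\theta$, whether or not it was accepted. By Step 3, $|Pe_i|\ge\theta/2$ for every good $i$. Hence $n-|\mathcal J|\le C(\delta+n\xi^2)$.

Together with (8), this puts the padded matrix within squared Frobenius distance $C(\delta+n\xi^2)$ of a signed permutation matrix. Passing to a nearest unitary matrix at most doubles the distance. ∎

## 7 Symmetrization

As in [AGNR15], we replace pairs of samples by their differences. Let $\mathcal S$ be the family of laws of $Y-Y'$, where $Y$ is admissible and $Y'$ is an independent copy. These laws are symmetric, and
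$$\mathbb E|Y-Y'|\ge\mathbb E|Y-\mathbb EY|\ge1,\qquad\mathbb E|Y-Y'|^{1+\gamma}\le4M.$$

Suppose that $Y_j-Y_j'$ converges weakly to a Gaussian or a point mass. By tightness, we may assume that $Y_j$ converges weakly to some $Y$. By Cramér's decomposition theorem, $Y$ is Gaussian or constant. Uniform integrability gives $\mathbb E|Y-\mathbb EY|\ge1$, so $Y$ is a nondegenerate Gaussian. The convergence then holds in Kolmogorov distance, which contradicts admissibility. So $\mathcal S$ has the properties assumed in Section 3.

Differences of perturbed samples are perturbed samples of the symmetrized model, with the same matrix $A$. Each $\|z_i\|_r$ at most doubles, so each cost grows by a factor of at most $4$.

## 8 Putting things together

**Algorithm 1.** Put $\xi=\epsilon/(C_1n^{k+1})$ and $N=\lceil(n/\xi)^{C_2}\rceil$, for large constants $C_1,C_2$.

1. Take $2N$ samples, and let $x$ be the data set of differences of consecutive disjoint pairs.
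2. Compute $\hat y$ by Subroutine 1.
3. Find a pseudo-basis $\mu$ that maximizes $\mu(F_{\hat y})$ to within $\xi$.
4. Compute $U$ by Subroutine 2.
5. Return $B=\hat{\mathbb E}[x\,(U\hat y)^T]$.

*Proof of Theorem 3.* Every step takes polynomial time. By Section 7, the results of Sections 3–6 apply to $x$. The conclusions of Lemmas 6 and 11 hold together with probability at least $1-2\xi\ge0.98$. Put $\Lambda'=\sum_i\operatorname{cost}(z_i)+n^{k+1}\xi$.

Lemma 8 gives $y=O\hat y$ with $\hat{\mathbb E}|y-\bar y|^2\le C\Lambda'$ and $A^{-1}\hat{\mathbb E}[xy^T]=D+E$, where $\|E\|_F^2\le C\Lambda'$. The program in Step 3 is equivariant under rotations. So Lemma 10 gives $\sum_i(1-\mu(\langle o_i,v\rangle^4))\le C\Lambda'$ for the rows $o_i$ of $O$.

By Lemma 11, the unitary matrix $V=\Pi^TUO^T$ satisfies $\|V-I\|_F^2\le C\Lambda'$. Since $A^{-1}B\Pi=(D+E)V^T$, we obtain
$$\|A^{-1}B\Pi-D\|_F^2\le C\Lambda'.$$
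The diagonal entries of $D$ are at least $\frac1{32}$, so $\operatorname{err}(B,A)\le C\Lambda'$. For $C_1$ large enough, the term $Cn^{k+1}\xi$ is at most $\epsilon$. ∎

We next convert relative entropy into a perturbation.

**Proposition 12.** *Let $Q$ be a product of admissible laws, let $\mathrm{KL}(P\|Q)\le L$, and run Algorithm 1 on samples of $AS$ with $S\sim P$. Each of the following holds with probability at least $0.9$.*

*(a) If the factors of $Q$ satisfy $T_2(\tau)$, then $\operatorname{err}(B,A)\le C\tau L+\epsilon$.*

*(b) If $\mathbb E|S_i|^{1+\gamma}\le M$ for all $i$, then $\operatorname{err}(B,A)\le Cn(L/n)^{\gamma/5}+\epsilon$.*

*Proof.* Couple each sample $S^{(t)}$ with a vector $Y^{(t)}\sim Q$, independently over $t$. Apply Theorem 3 with $z=S-Y$.

For (a), use Talagrand's coupling. Then $\mathbb E\sum_i\|z_i\|_2^2\le\tau L$, and Markov's inequality finishes the proof.

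For (b), use Marton's coupling. We have $\mathbb E|z_i|^{1+\gamma}\le4M$ and $p<1+\gamma$. By the bound on averages in Section 2.2, with probability $0.99$ all empirical norms $\|z_i\|_p$ are at most $C$. In that case $\operatorname{cost}(z_i)\le C\|z_i\|_p$. Since $\frac1p-\frac1{1+\gamma}\ge\frac{2\gamma}5$, the inequalities of Jensen and Hölder give
$$\mathbb E\sum_i\|z_i\|_p\le\sum_i\|z_i\|_{L^p}\le C\sum_i\Pr[S_i\ne Y_i]^{2\gamma/5}\le Cn(L/n)^{\gamma/5}.$$
Markov's inequality again finishes the proof. ∎

*Proof of Theorem 1.* Apply Proposition 12(b) with $Q$ the product of the marginals of $S$. ∎

*Proof of Theorem 2.* Let $Q$ be the law of $S$, and let $P$ be its law conditioned on $AS\in\Omega$. Then $\mathrm{KL}(P\|Q)=\log(1/\alpha)$, so Proposition 12 gives (a) and (b).

For the last two assertions, it suffices to show that $\Pr[AS\in\Omega\mid S_i=t]$ is a nonincreasing function of $|t|$. Chebyshev's association inequality then shows that conditioning does not increase $\mathbb E|S_i|^{1+\gamma}$. For unitary $A$ and a centered ball, the monotonicity is immediate. In the second case, the law of the other coordinates is a mixture of uniform laws on centered boxes. For each box the probability is even in $t$, and it is log-concave by Prékopa's theorem. ∎

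The question in [AGNR15] was raised for unitary matrices and sources without moments. In that setting, their Gaussian damping supplies the product measure $Q$ for our analysis.

**Corollary 13.** *Let the $S_i$ be independent copies of any non-Gaussian variable $Y$, and fix $\rho$ with $\operatorname{ess\,inf}Y^2<\rho<\mathbb EY^2\le\infty$. Let $A$ be unitary, and restrict $AS$ to the centered ball of radius $\sqrt{\rho n}$. Then Algorithm 1 achieves $\operatorname{err}(B,A)=O(n^{9/10})$ with probability at least $0.9$. Its parameters and the implied constant depend only on $\rho$ and the law of $Y$.*

*Proof.* Reweight the law of $Y$ by $e^{-\lambda y^2}$. The second moment of the resulting law is continuous in $\lambda>0$, with limits $\mathbb EY^2$ and $\operatorname{ess\,inf}Y^2$. Choose $\lambda$ so that it equals $\rho$. The reweighted law is nonconstant, and it is non-Gaussian because otherwise $Y$ would be Gaussian. Let $Q$ be its $n$-fold product.

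The restricted law $P$ of $S$ has density proportional to $e^{\lambda(|s|^2-\rho n)}\mathbf 1_{|s|^2\le\rho n}\le1$ with respect to $Q$. The normalizing constant is at least
$$e^{-\lambda\sqrt n}\,Q\big(\rho n-\sqrt n\le|s|^2\le\rho n\big).$$
By the central limit theorem, the last probability has a positive limit. So $\mathrm{KL}(P\|Q)=O(\sqrt n)$. By exchangeability, $\mathbb E_PS_i^2\le\rho$. After rescaling all sources by one constant, Proposition 12(b) applies with $\gamma=1$. ∎

Finally, we show that the loss in Theorem 2(a) is necessary.

**Proposition 14.** *Let the $S_i$ be independent and uniform on $[-2,2]$, and let $1\le m\le n/2$. There are a symmetric convex set $\Omega$ and unitary matrices $A_0,A_1$ that both give $\alpha=(\pi/4)^m$ and the same restricted distribution. For every estimator, even one that knows $\Omega$, one of the two matrices has*
$$\operatorname{err}(B,A)\ge m/4>\log(1/\alpha)$$
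*with probability at least $\frac12$.*

*Proof.* Let $\Omega=\{x:x_{2j-1}^2+x_{2j}^2\le4\text{ for all }j\le m\}$. Let $A_0=I$, and let $A_1$ rotate each of these $m$ coordinate planes by $\pi/4$. In both cases the restricted law is uniform on the same product of discs and intervals.

For $i\le2m$, the vector $e_i$ is at distance at least $1/\sqrt2$ from every column of $A_1$. So the column of $B$ matched with $e_i$ contributes at least $\frac14$ to $\operatorname{err}(B,A_0)+\operatorname{err}(B,A_1)$. This sum is therefore at least $m/2$ for every $B$. ∎

In this example the restricted sources have semicircular or uniform marginals, which are admissible after scaling. Their total correlation is $m(\log\pi-1)$. Taking $m=n/2$ for even $n$, total correlation below $0.073\,n$ can already force an error of $n/8$. The linear amount of dependence allowed in Theorem 1 is therefore of the best possible order.
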